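\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Any prolongation of non-dedicated service collapses closed flexibility designs in large, nearly critical loss systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study flexibility design for a fixed number of Erlang loss pools of comparable size. A customer whose own pool is full may overflow to another pool, where the service rate is $\gamma<1$ instead of $1$. For every $\gamma<1$, we prove that full flexibility and the long chain, when they accept every feasible overflow, lose a non-vanishing fraction of the customers in steady state as the pools grow. This holds whenever all loads lie in a neighbourhood of one that depends on $\gamma$ but not on the scale. It includes loads below one, where every acyclic design loses an exponentially small fraction. We characterize the designs that collapse for every $\gamma<1$ and every such routing rule. For two equal, critically loaded pools, the fraction lost at large scale is $\exp(-(\pi/2+o(1))/(1-\gamma))$ as $\gamma\to1$. At critical load with $n$ servers, a reserve of order $\sqrt n$ is necessary and sufficient to bring the loss rate of full flexibility back to order $\sqrt n$.
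\end{abstract}

\end{frontmatter}

\section{Introduction}

Patients placed in the ward of another specialty stay longer in hospital~\cite{song}. An overflow therefore saves one customer now and consumes extra capacity later. Chen, Xie and Zhu~\cite{cxz} asked which level of flexibility is appropriate under this trade-off. For two single servers they compared no overflow, one-way overflow and mutual overflow. They found mutual overflow to be the best of the three once the relative service rate $\gamma$ at the non-dedicated server exceeds $\rho/(\rho+1)$, where $\rho$ is the larger load. This suggests that a mild prolongation leaves the usual design principles intact. The best known of these says that a balanced system should be linked into one closed chain~\cite{jg,sw}.

Wards have many beds, however, and inefficient overflow can feed on itself. Alternative routing makes telephone networks bistable, and trunk reservation is the classical remedy~\cite{ghk,kelly}. Martirosyan and Robert~\cite{mr} studied the symmetric, fully flexible version of our model with random routing. They let the number of pools tend to infinity at fixed pool size, determined the mean-field equilibria, and studied their stability. Perry and Whitt~\cite{pw09,pw16} showed that two pools with queues can suffer congestion collapse under particular sharing controls when sharing is sufficiently inefficient. Dong et al.~\cite{dong} examined the trade-off with hospital data and a calibrated ward model. Fricker et al.~\cite{fgrt} analysed mutual overflow between two large loss pools in which redirection does not prolong service. To our knowledge, these works do not determine how much prolongation a given design can tolerate in steady state.

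We show that closed designs tolerate none when the pools are large, of comparable size, and each loaded close enough to its capacity. For any $\gamma<1$, full flexibility and the long chain then lose a fixed fraction of the customers, under every rule that accepts all feasible overflows (Theorem~\ref{thm:main}). This is a statement about the stationary distribution, and it holds even at loads slightly below one. At those loads, deleting a single link of the long chain makes the loss exponentially small. The outcome is governed by the topology of the design (Theorem~\ref{thm:design}).

We also measure the collapse at critical load. For the long chain it is exponentially small in $1/(1-\gamma)$, and for two pools we find the exact exponent (Theorem~\ref{thm:sharp}). With many fully flexible pools it is substantial (Proposition~\ref{pro:many}). All proofs are in the appendices.

\section{Problem description and model formulation}

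There are $N\ge2$ pools and $N$ customer types. Pool $i$ has $n_i$ servers and no waiting room. We write $n=\sum_i n_i$ and $a_i=n_i/n$, and assume that $a_i\ge a$ for a fixed $a>0$. In particular, $N\le1/a$. Type $i$ customers arrive in a Poisson stream of rate $\lambda_i=\rho_in_i>0$. Their service times are exponential, with rate $1$ in pool $i$ and rate $\gamma\in(0,1)$ in any other pool. All arrival streams and service times are independent. We put $\eps=1-\gamma$, and call the system \emph{critically loaded} if every $\rho_i=1$.

A customer enters its own pool whenever that pool has an idle server. Otherwise the customer is \emph{blocked}, and a \emph{policy} either places it in another pool that has an idle server or loses it. The decision may be randomized and may depend on the whole current state. Customers in service are never moved.

A \emph{design} is a directed graph on the pools, without self-loops, in which a link $i\to j$ permits type $i$ to overflow to pool $j$. The \emph{independent system} has no links, \emph{full flexibility} has all links, and the \emph{long chain} is $1\to2\to\dots\to N\to1$. A policy on a design is \emph{greedy} if it loses a customer only when all pools permitted to that customer are full. The three systems of~\cite{cxz} are greedy systems with $N=2$ and $n_1=n_2=1$.

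The numbers of customers of each type in each pool form a finite Markov chain with generator $\cL$. The empty state can always be reached, so the stationary distribution is unique. Throughout, $\P$ and $\E$ refer to this distribution. Let $x_i$ be the number of idle servers in pool $i$, and $s_i$ the number of non-dedicated customers in it. The pool completes services at rate $\mu_i=n_i-x_i-\eps s_i$. Let $\nu_{ij}$ be the state-dependent rate of overflow from $i$ to $j$, and $\nu_{i0}$ the rate at which type $i$ is lost. Define
\[
\ell=\sum_i\E\nu_{i0},\qquad O_j=\sum_i\E\nu_{ij},\qquad O=\sum_{j=1}^NO_j,\qquad b_j=\lambda_j\P(x_j=0).
\]
The throughput is $\sum_i\lambda_i-\ell$, so we compare designs through the loss rate $\ell$. For the independent system it equals $\ell_{is}=\sum_i\lambda_iB(\lambda_i,n_i)$, where $B$ is Erlang's loss formula.

The equations $\E\cL s_j=\E\cL x_j=0$ give $O_j=\gamma\E s_j$ and
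\begin{align}
b_j&=\lambda_j-n_j+\E x_j+O_j/\gamma,\label{eq:pool}\\
\ell&=\sum_j(\lambda_j-n_j)+\sum_j\E(x_j+\eps s_j)
=\sum_j(\lambda_j-n_j+\E x_j)+\frac{\eps}{\gamma}O.\label{eq:loss}
\end{align}
The following bounds hold for every policy.

\begin{lemma}\label{lem:basic}
The variable $x_i$ is stochastically smaller than in the independent system, and
\[
\E e^{\theta x_i}\le2\exp\big(\theta|\lambda_i-n_i|+\theta^2n_i/2\big),\qquad\theta\ge0.
\]
At critical load, $\sum_i\E x_i^2\le n$, $\P(\sum_ix_i=k)\le\ell/n$ for every $k$, and $\ell\ge\sqrt n/2$.
\end{lemma}

\section{Acyclic designs}

We begin with designs that contain no directed cycle, such as the partial flexibility system of~\cite{cxz}. Here the harm done by prolonged service is limited to a constant factor.

\begin{proposition}\label{pro:acyclic}
In an acyclic design, every policy satisfies $\ell\le\gamma^{-(N-1)}\ell_{is}$, for all pool sizes and loads.
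\end{proposition}

For fixed $\gamma$, an acyclic design therefore has loss rate $O(\sqrt n)$ at critical load. At fixed loads below one, its loss rate is exponentially small in $n$.

\section{Closed policies}

Let $r\ge0$ be an integer. We call a policy \emph{$r$-closed} if there is a set $K$ of at least two pools with the following property: a blocked customer of type $i\in K$ is placed within $K$ whenever \emph{all} other pools of $K$ have more than $r$ idle servers. Nothing is required in the remaining states. Every greedy policy for full flexibility or for the long chain is $0$-closed. If each pool reserves its last $r$ servers for its own type, these policies become $r$-closed.

\begin{theorem}[Collapse]\label{thm:main}
There is a constant $A>0$, depending only on $a$, such that the following holds. Let $\gamma\in(0,1)$, $r\ge0$ and
\[
\delta=\frac{e^{-A/(1-\gamma)}}{r+1}.
\]
If $n\ge\delta^{-2}$ and $|\rho_i-1|\le\delta$ for all $i$, then every $r$-closed policy satisfies
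\[
\ell\ge\delta n\qquad\text{and}\qquad\P\Big(\sum_is_i\le\delta n\Big)\le e^{-\delta^2n}.
\]
\end{theorem}

For example, take $r=0$ and all $\rho_i=1-\delta$. Every pool then has spare capacity of order $n$, and the open chain $1\to\dots\to N$ has an exponentially small loss rate. Adding the link $N\to1$ raises the loss rate to order $n$. The states with few non-dedicated customers become exponentially unlikely.

The intuition is as follows. An overflow within $K$ passes a shortage to another pool without removing it. Suppose that prolonged services have overloaded the system by a small fraction $p$. The numbers of idle servers then range over all scales between $1$ and $1/p$, and each dyadic scale contributes at least a constant number of overflows per lost customer. These overflows create a new overload of order at least $\eps p\log(1/p)$. For small $p$ this exceeds $p$, whatever the value of $\eps>0$.

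For two pools, this logarithm is the discrete counterpart of the borderline case in which reflected Brownian motion in a wedge ceases to be a semimartingale~\cite{vw,williams}. That theory motivates our test functions, although the proofs do not use its results.

\section{Critically loaded system}

The next theorem shows that the dependence of $\delta$ on $\gamma$ cannot be improved, apart from the value of $A$.

\begin{theorem}[Size of the collapse]\label{thm:sharp}
Consider critically loaded greedy long chains with $a$ fixed. Let $n\to\infty$ and $\gamma\to1$, at any relative speed. There is $c=c(a)>0$ such that
\[
(1-o(1))\min\Big\{\frac{\log n}2,\frac c\eps\Big\}\le\log\frac n\ell\le(1+o(1))\min\Big\{\frac{\log n}2,\frac A\eps\Big\}.
\]
For $N=2$, where the long chain is full flexibility,
\[
\log\frac n\ell=(1+o(1))\min\Big\{\frac{\log n}2,\ \frac{\pi}{4\sqrt{a_1a_2}\,(1-\gamma)}\Big\}.
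\]
\end{theorem}

For two critically loaded single servers, full flexibility beats independence exactly when $\gamma>1/2$~\cite{cxz}. For large pools, the tolerable prolongation tends to zero.

\begin{corollary}\label{cor:even}
There are $c,C>0$, depending only on $a$, such that for two critically loaded pools and all large $n$, greedy full flexibility has $\ell<\ell_{is}$ if $1-\gamma\le c/\log n$, and $\ell>\ell_{is}$ if $1-\gamma\ge C/\log n$.
\end{corollary}

With two pools and a slight prolongation, the collapse is thus numerically small and appears only in very large systems. With many fully flexible pools, the limiting loss is much greater.

\begin{proposition}\label{pro:many}
Fix $N$ and $\gamma<1-1/N$. For $N$ equal, critically loaded pools under full flexibility and any greedy policies,
\[
\liminf_{n\to\infty}\frac\ell n\ge1-\frac{N\gamma}{N-1}\Big(\frac{(N-1)(1-\gamma)}{\gamma}\Big)^{1/N}.
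\]
\end{proposition}

The prolongation of $22.8\%$ reported in~\cite{song} corresponds to $1/\gamma=1.228$. With $N=20$, the bound then exceeds $7.7\%$, whereas $\ell_{is}/n\to0$. As $N\to\infty$ the bound tends to $1-\gamma$. By~\eqref{eq:loss} and Lemma~\ref{lem:basic}, no policy has a larger limiting loss fraction at critical load.

We next consider the remedy. Under \emph{reservation level $r$}, a blocked customer is placed in some pool with more than $r$ idle servers, and is lost if there is none.

\begin{proposition}\label{pro:reserve}
At critical load, full flexibility with reservation level $r$ satisfies
\[
\frac12\max\Big\{\sqrt n,\frac{e^{-A/\eps}n}{r+1}\Big\}\le\ell\le nB(n,n)+(N-1)r+\frac{2\eps n}{\gamma(2r+1)}.
\]
\end{proposition}

For fixed $\gamma$ and $r\le\sqrt n$, the loss rate therefore has exact order $n/(r+1)$. No bounded reserve prevents the collapse, and a reserve of order $\sqrt n$ is necessary and sufficient for $\ell=O(\sqrt n)$. Square-root reserves also arise on a single critically loaded link with unequal rewards~\cite{reiman}. Here all customers are equally valuable.

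\section{The general flexibility design}

Call a pool \emph{terminal} if it has no outgoing link. We say that a policy \emph{collapses} if $\ell\ge\delta n$ whenever $n\ge\delta^{-2}$ and all $|\rho_i-1|\le\delta$, where $\delta=e^{-A/\eps}$.

\begin{theorem}[Classification of designs]\label{thm:design}
Every design belongs to exactly one of the following classes.
\begin{enumerate}
\item It has no directed cycle. Then every policy has $\ell\le\gamma^{-(N-1)}\ell_{is}$.
\item From some pool, no terminal pool can be reached. Then every greedy policy collapses, for every $\gamma<1$.
\item It has a directed cycle, but a terminal pool can be reached from every pool. Then one greedy policy collapses for every $\gamma<1$. Another has $\ell\le2\ell_{is}$ at critical load, for all $n$ and all $\gamma\ge\gamma_0$, where $\gamma_0=\gamma_0(a)<1$.
\end{enumerate}
\end{theorem}

A large, nearly critical system that is operated greedily must therefore give every pool a route to some pool whose own customers never overflow. Otherwise it must refuse some feasible overflows. Our proofs use exponential service with a common dedicated rate and no waiting room. We do not know whether the classification survives without these assumptions.

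\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{Proofs of Lemma~\ref{lem:basic} and Proposition~\ref{pro:acyclic}}

\paragraph{Lemma~\ref{lem:basic}}
Balancing the flow between two consecutive values of $x_i$ gives
\[
\lambda_i\P(x_i=k)\le(n_i-k+1)\P(x_i=k-1),\qquad1\le k\le n_i.
\]
The independent system satisfies this with equality. This gives domination in likelihood ratio, and hence stochastic domination.

The inequality remains true with $\lambda'=\min\{\lambda_i,n_i\}$ in place of $\lambda_i$. So $x_i$ is dominated by $n_i-\Pi$ conditioned on $\Pi\le n_i$, where $\Pi$ is Poisson with mean $\lambda'$. A Poisson law with integer mean has that mean as a median, so $\P(\Pi\le n_i)\ge1/2$. Thus $\E e^{\theta x_i}\le2\exp(\theta n_i+\lambda'(e^{-\theta}-1))$, which implies the stated bound.

Now assume critical load. Since $\mu_j\le n_j-x_j$, we have $\cL x_j^2\le2n_j-2x_j^2-(2x_j-1)\sum_i\nu_{ij}$. Hence
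\begin{equation}\label{eq:square}
2\sum_j\E x_j^2+\sum_{i,j\ge1}\E[(2x_j-1)\nu_{ij}]\le2n.
\end{equation}
The second sum is nonnegative, because $\nu_{ij}=0$ when $x_j=0$.

Put $X=\sum_ix_i$ and $p=\ell/n$. Flow balance for $X$ gives
\begin{equation}\label{eq:cut}
n\P(X=k)\le(n-k+1)\P(X=k-1)+\E\Big[\sum_i\nu_{i0};X=k\Big],\qquad0\le k\le n.
\end{equation}
Iterating yields $\P(X=k)\le p$. Adding an independent uniform variable on $[0,1]$ to $X$ produces a density bounded by $p$, so $\E X+1/2\ge1/(2p)$. By~\eqref{eq:loss}, $np\ge\E X$. Therefore $2np^2+p\ge1$, which forces $p\ge1/(2\sqrt n)$. \qed

\paragraph{Proposition~\ref{pro:acyclic}}
Equation~\eqref{eq:pool} and Lemma~\ref{lem:basic} give $b_j-O_j/\gamma\le\lambda_jB(\lambda_j,n_j)$. Let $d_j\le N-1$ be the length of the longest directed path starting at $j$, and put $w_j=\gamma^{-d_j}$. Then $w_i\ge1$, and $w_i\ge w_j/\gamma$ on every link $i\to j$. Consequently,
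\[
\ell\le\sum_iw_i\E\nu_{i0}+\sum_{i\to j}\Big(w_i-\frac{w_j}\gamma\Big)\E\nu_{ij}
=\sum_jw_j\Big(b_j-\frac{O_j}\gamma\Big)\le\gamma^{-(N-1)}\ell_{is}.
\]
\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We construct a function of the state that drifts upwards, apart from the load imbalance, as long as few servers are idle or slowed down. We then show that the stationary distribution gives little weight to such states.

\subsection{A drift inequality}

Fix a set $K$ of at least two pools. In this appendix $x=(x_i)_{i\in K}$, and
\[
X=\sum_{i\in K}x_i,\qquad Y=\eps\sum_{i\in K}s_i,\qquad Z=X+Y,\qquad\Delta=\sum_{i\in K}|\lambda_i-n_i|.
\]
Note that $Z=\sum_{i\in K}(n_i-\mu_i)$. With $e_i$ the unit vectors, define
\[
\cF f=\sum_{i\in K}\big[\mu_i\big(f(x+e_i)-f(x)\big)+\lambda_i\big(f(x-e_i)-f(x)\big)\big].
\]
This operator ignores blocking, so it may evaluate $f$ at a point with a coordinate equal to $-1$.

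For $0<\beta<1/\gamma$, call $f$ a \emph{$\beta$-corrector} if the following hold in every state.
\begin{itemize}
\item[(C1)] $f(x-e_j)-f(x-e_i)\ge-\beta\eps$ if $i,j\in K$ and $\nu_{ij}>0$.
\item[(C2)] $f(x)-f(x-e_i)\ge1$ if type $i\in K$ is lost, or placed outside $K$, at a positive rate.
\item[(C3)] $f(x)-f(x-e_j)\le1+\beta\eps$ if $j\in K$ and $\nu_{ij}>0$ for some $i\notin K$.
\end{itemize}
For such an $f$, the function $U=\beta Y-X+f(x)$ satisfies
\begin{equation}\label{eq:drift}
\cL U\ge(1-\beta\gamma)Z-\Delta+\cF f.
\end{equation}
Indeed, $\cF(-X)\ge Z-\Delta$, and service completions contribute $-\beta\gamma Y$ to the drift of $\beta Y$. The remaining part of $\cL U-\cF(f-X)$ comes from the three kinds of events in (C1)--(C3). Their rates are multiplied, respectively, by
\begin{gather*}
\beta\eps+f(x-e_j)-f(x-e_i),\qquad f(x)-f(x-e_i)-1,\\
1+\beta\eps+f(x-e_j)-f(x),
\end{gather*}
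and all three quantities are nonnegative.

\subsection{Test functions summed over scales}

Let $\Omega=[-1/10,\infty)^K$ and $\cA=\sum_{i\in K}a_i\partial_i^2$. For $y\in\Omega$ and a pair $i<j$ in $K$, put $u=y_i+y_j$ and $v=a_jy_i-a_iy_j$. On functions of $(u,v)$,
\begin{equation}\label{eq:uv}
\cA=(a_i+a_j)(\partial_u^2+a_ia_j\partial_v^2).
\end{equation}
Summing over all pairs, define
\[
\omega(y)=\sum_{i<j}(1+v^2)e^{-u},\qquad q(y)=\sum_{i<j}v^2e^{-u}.
\]
The function $\omega$ is bounded on $\Omega$, and it changes by at most a constant factor over distances up to $1/10$. The derivatives of $q$ of order at most three are $O(\omega)$. By~\eqref{eq:uv}, $\cA q\ge4a^3\omega$.

On the orthant, each first derivative of $v^2e^{-u}$ is at most $(2u+u^2)e^{-u}$ in absolute value. Hence
\begin{equation}\label{eq:q}
\int_0^\infty|(\partial_iq)(x/t)|\,\frac{dt}t\le3N\qquad\text{for all }x\ge0.
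\end{equation}

A \emph{profile} with constants $c_0,C_0>0$ is a function $G\in C^3(\Omega)$ such that $|G|\le C_0$, $\cA G\ge c_0\omega$, and all derivatives of orders one to three are bounded by $C_0\omega$. Given $10\le R_0<R$ and a continuous $\chi:[R_0,R]\to[0,1]$, set
\[
F(x)=\int_{R_0}^R\chi(t)G(x/t)\,dt,\qquad M=\int_{R_0}^R\chi(t)\frac{dt}t.
\]
For $x\ge0$, Taylor's formula gives
\begin{equation}\label{eq:diff}
F(x)-F(x-e_i)=\int_{R_0}^R\chi(t)(\partial_iG)(x/t)\frac{dt}t+O(1/R_0),
\end{equation}
where the implied constant depends only on $a$ and $C_0$.

\begin{lemma}\label{lem:escape}
Let $0<\beta<1$. There are $c,C>0$, depending only on $a,\beta,c_0,C_0$, with the following property. Suppose that $f=F/M'+h$ is a $\beta$-corrector, where $M'\ge\max\{1,M/2\}$ and $h$ is linear with coefficients at most $(1-\beta)/4$ in absolute value. If all $\rho_i\le2$, $R_0\ge C$, $R^2\le cn$ and $\Delta\le cn/R$, then
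\[
\P(Y\le cn/R)\le Ce^{-cn/R^2}.
\]
\end{lemma}

\begin{proof}
Constants may change from line to line. They depend only on $a,\beta,c_0,C_0$.

\emph{Step 1: drift and variance.} Put
\[
w(x)=\frac1{M'}\int_{R_0}^R\chi(t)\omega(x/t)\frac{dt}t,
\]
so that $0\le w\le C$. The increments of $F/M'$ from $x$ to $x\pm e_i$ are at most $Cw(x)$ in absolute value.

If both $\mu_i$ and $\lambda_i$ are replaced by $n_i$, then $\cF F$ becomes a sum of second differences. This sum is at least $n\int\chi(t)(c_0t^{-2}-Ct^{-3})\omega(x/t)\,dt$. Taking $R_0$ large and restoring the true rates gives
\[
\cF(F/M')\ge\big(cn/R-C(Z+\Delta)\big)w.
\]
Also $|\cF h|\le(1-\beta)(Z+\Delta)/4$. Let $D=c_1n/R$, with $c_1\le a$ sufficiently small, and assume $\Delta\le D$. Then~\eqref{eq:drift} yields
\begin{equation}\label{eq:two}
\cL U\ge cZ+Dw-2\Delta\quad\text{if }Z\le D,\qquad\cL U\ge-CZ\quad\text{if }Z>D.
\end{equation}

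The jumps of $U$ are bounded by a constant $J$. Let $\Gamma$ be the sum, over all transitions from the current state, of the rate times the squared jump of $U$. The total rate is at most $3n$, so $\Gamma\le Cn$.

There is a constant $w_0>0$ such that, when $w\le w_0$, every service completion in $K$ lowers $U$ by at least $1/2$. If $Z\le D$, these completions have total rate at least $2an-D\ge an$. Thus
\begin{equation}\label{eq:var}
Z\le D\quad\Longrightarrow\quad w>w_0\ \text{ or }\ \Gamma\ge an/4.
\end{equation}

\emph{Step 2: an exponential change of scale.} Put $m=\beta D/8$ and $\theta=\zeta m/n$. The constant $\zeta\le\min\{1/(9N),1/J\}$ is chosen below; note that $\theta J\le1$. If $R^2/n$ is small enough, then $J\le m/4$, $|F/M'|\le C_0R\le m/4$ and $\theta m\ge1$. In particular,
\begin{equation}\label{eq:U}
\beta Y-2X-m/4\le U\le\beta Y+m/4.
\end{equation}
Let $\varphi$ be a function with $\varphi'(t)=e^{-\theta|t-m|}$. We have $\varphi''=\theta\varphi'$ below $m$ and $\varphi''=-\theta\varphi'$ above $m$. Within one jump, $\varphi'$ changes by a factor of at most $e$. Taylor's formula therefore gives
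\begin{align*}
\cL\varphi(U)&\ge\varphi'(U)(\cL U-2\theta\Gamma)&&\text{in every state},\\
\cL\varphi(U)&\ge\varphi'(U)(\cL U+\theta\Gamma/6)&&\text{if }U\le m-J.
\end{align*}

Suppose first that $Z\le D$. If $U>m-J$, then $Z\ge m/2$ by~\eqref{eq:U}, and so $\cL U-2\theta\Gamma\ge(c-C\zeta)m-2\Delta$. Fix $\zeta$ so that the coefficient of $m$ is positive. If $U\le m-J$, then~\eqref{eq:two} and~\eqref{eq:var} give $\cL U+\theta\Gamma/6\ge c\zeta m-2\Delta$. Hence, once $\Delta/D$ is small enough,
\begin{equation}\label{eq:good}
\cL\varphi(U)\ge cD\varphi'(U)\qquad\text{on }\{Z\le D\}.
\end{equation}

Suppose next that $Z>D$. Then $\cL\varphi(U)\ge-CZ\varphi'(U)$, and~\eqref{eq:U} gives
\[
\varphi'(U)\le e^{\theta(m-U)}\le e^{\theta(2m+3X-\beta Z)}.
\]
Since $\beta\theta D=8\theta m\ge1$, we have $Ze^{-\beta\theta Z}\le De^{-8\theta m}$. Therefore
\begin{equation}\label{eq:bad}
\cL\varphi(U)\ge-CDe^{-6\theta m}e^{3\theta X}\qquad\text{on }\{Z>D\}.
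\end{equation}

\emph{Step 3: stationarity.} We may assume $\Delta\le m/6$. By H\"older's inequality and Lemma~\ref{lem:basic},
\[
\E e^{3\theta X}\le2\exp(3\theta\Delta+9N\theta^2n/2)\le2e^{\theta m}.
\]
Combining $\E\cL\varphi(U)=0$ with~\eqref{eq:good} and~\eqref{eq:bad}, we obtain
\[
\E[\varphi'(U);Z\le D]\le Ce^{-5\theta m}.
\]
On $\{Z\le m\}$ we have $|U-m|\le4m$, so $\P(Z\le m)\le Ce^{-\theta m}$. Markov's inequality gives $\P(X\ge m/2)\le2e^{-\theta m/2}$. Hence $\P(Y\le m/2)\le Ce^{-\theta m/2}$. Finally, $m$ is a constant multiple of $n/R$, and $\theta m$ is a constant multiple of $n/R^2$. \qed
\end{proof}

\subsection{A corrector for every $r$-closed policy}

Let $K$ be the set in the definition of an $r$-closed policy. From now on, constants depend only on $a$. Fix a smooth function $\Theta$ with $0\le\Theta'\le1$, $\Theta=0$ on $(-\infty,5/4]$ and $\Theta'=1$ on $[3/2,\infty)$. Put
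\[
g(y)=-\Theta\Big(\sum_{k\in K}e^{-y_k}\Big).
\]
On $\Omega$, each term $e^{-y_k}$ is less than $1.11$. Where the sum is at least $5/4$, two of its terms must therefore be at least $a/8$, so that $\omega\ge a^2/64$. It follows that the derivatives of $g$ of orders one to three are $O(\omega)$. Thus $G=g+C_1q$ is a profile for a sufficiently large $C_1$.

Take $\beta=1/2$, $\chi\equiv1$ and $R_0=C(r+1)$, where $C\ge10$ is large enough for Lemma~\ref{lem:escape}. Define
\[
P_i(x)=\int_{R_0}^R\Theta'\Big(\sum_{k\in K}e^{-x_k/t}\Big)e^{-x_i/t}\,\frac{dt}t\in[0,M].
\]
By~\eqref{eq:q} and~\eqref{eq:diff}, there is a constant $C_2\ge1$, \emph{independent of $R$}, such that
\[
|F(x)-F(x-e_i)-P_i(x)|\le C_2.
\]
Set $M'=4C_2/\eps$, choose $R$ so that $M=\log(R/R_0)=M'+C_2$, and let $f=F/M'$. We check the three conditions.
\begin{itemize}
\item[(C1)] Here $x_i=0$, so $P_i\ge P_j$. Hence $f(x-e_j)-f(x-e_i)\ge-2C_2/M'=-\eps/2$.
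\item[(C2)] Here $x_i=0$ and, as the policy is $r$-closed, $x_k\le r$ for some other $k\in K$. The argument of $\Theta'$ is then at least $1+e^{-1/10}>3/2$ for all $t\ge R_0$. Thus $P_i=M$ and $f(x)-f(x-e_i)\ge1$.
\item[(C3)] In every state, $f(x)-f(x-e_j)\le(M+C_2)/M'=1+\eps/2$.
\end{itemize}
So $f$ is a $\frac12$-corrector, and $R\le(r+1)e^{C_3/\eps}$ for a constant $C_3$.

For $A\ge C_3$ we have $\delta R\le e^{C_3-A}$, which can be made as small as we wish by the choice of $A$. The hypotheses of the theorem give $\rho_i\le2$, $R^2\le(\delta R)^2n$ and $\Delta\le\delta n=(\delta R)n/R$. For large $A$, Lemma~\ref{lem:escape} therefore applies. Since $\delta^2n\ge1$, it yields
\[
\P(Y\le4\delta n)\le C\exp\Big(-\frac{c\,\delta^2n}{(\delta R)^2}\Big)\le e^{-\delta^2n}\le\frac12.
\]
As $\sum_is_i\ge Y$, the second claim of the theorem follows. By~\eqref{eq:loss}, $\ell\ge-\delta n+\E Y\ge\delta n$. \qed

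\section{Proof of Theorem~\ref{thm:sharp}}

We use the notation of Appendix~\ref{app:main}, with $K$ the set of all pools. Put $p=\ell/n$ and $L=\log(1/p)$. If $n<\delta^{-2}$, then $\sqrt n>\delta n$. So Theorem~\ref{thm:main} and Lemma~\ref{lem:basic} show that at critical load, for every $n$ and every $r$-closed policy,
\begin{equation}\label{eq:alln}
\ell\ge\tfrac12\max\{\sqrt n,\delta n\}.
\end{equation}
With $r=0$, this is the upper bound on $L$ for general $N$.

\subsection{Counting overflows}

Suppose that $H$ is smooth and homogeneous of degree one on the half-space $\{X>0\}$. Extend it by zero elsewhere. Suppose also that, for some $\kappa>0$ and all nonzero $x\ge0$,
\begin{equation}\label{eq:H}
\cA H\le1/X,\qquad(\partial_{i+1}-\partial_i)H\ge\kappa\ \text{ whenever }x_i=0,
\end{equation}
with indices taken modulo $N$. For $X\ge2$, the derivatives of $H$ of order $k\le3$ are $O(X^{1-k})$ on the segments from $x$ to $x\pm e_i$. Expanding $\cF H$ and the blocking terms gives
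\[
\cL H\le\frac n{1+X}+\frac{Cn}{(1+X)^2}+CZ+C\sum_i\nu_{i0}-\Big(\kappa-\frac C{1+X}\Big)\sum_i\nu_{i,i+1}.
\]
The second term on the right also covers the states with $X\le1$.

By Lemma~\ref{lem:basic}, $\E(1+X)^{-1}\le p(L+2)$ and $\E(1+X)^{-2}\le2p$. By~\eqref{eq:loss}, $\E Z=\ell$. Since $\sum_i\nu_{i,i+1}\le n$, the Cauchy--Schwarz inequality gives
\[
\E\Big[(1+X)^{-1}\sum_i\nu_{i,i+1}\Big]\le\sqrt{2O\ell}.
\]
Thus $\E\cL H=0$ implies $\kappa O/\ell\le L+C+C\sqrt{O/\ell}$, and hence
\begin{equation}\label{eq:O}
\kappa O\le\ell\big(L+C\sqrt{L+1}\big).
\end{equation}
Insert this and $\E X\le\sqrt{Nn}$ into~\eqref{eq:loss}, and divide by $\ell$:
\[
1\le\sqrt N\,e^{L-\frac12\log n}+\frac{\eps}{\gamma\kappa}\big(L+C\sqrt{L+1}\big).
\]
Suppose that $L\le(1-\eta)\min\{\frac12\log n,\kappa/\eps\}$ along a subsequence, for some $\eta\in(0,1)$. Then the right side has upper limit at most $1-\eta$, a contradiction. Therefore
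\begin{equation}\label{eq:lower}
L\ge(1-o(1))\min\{\tfrac12\log n,\kappa/\eps\}.
\end{equation}

To construct $H$, let $S_k=\sum_{j=1}^Njx_{k+j}$. Then $(\partial_{i+1}-\partial_i)S_k=1$ for $k\ne i$. At a nonzero $x\ge0$ with $x_i=0$,
\[
(\partial_{i+1}-\partial_i)\frac{\sum_kx_k^2S_k}{X^2}=\frac{\sum_kx_k^2+2x_{i+1}S_{i+1}}{X^2}\ge\frac1N.
\]
By homogeneity, a small positive multiple of $\sum_kx_k^2S_k/X^2$ satisfies~\eqref{eq:H} with $\kappa=c(a)$. This proves the first assertion.

\subsection{The exact constant for two pools}

Let $N=2$, and put
\[
\sigma=\sqrt{a_1a_2},\qquad\tau_i=\frac{a_i}\sigma,\qquad\kappa=\frac\pi{4\sigma},\qquad\alpha=\frac{\arctan\tau_1}\sigma-\kappa.
\]
Since $\tau_1\tau_2=1$,
\begin{equation}\label{eq:angles}
\sigma^{-1}\arctan\tau_1-\alpha=\sigma^{-1}\arctan\tau_2+\alpha=\kappa.
\end{equation}
In the coordinates $u=x_1+x_2$ and $v=a_2x_1-a_1x_2$, we have $\cA=\partial_u^2+\sigma^2\partial_v^2$ and $\partial_1-\partial_2=\partial_v$. Moreover, $v/(\sigma u)$ equals $-\tau_1$ on $\{x_1=0\}$ and $\tau_2$ on $\{x_2=0\}$.

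\emph{Lower bound on $L$.} Take
\[
H=u\,\psi\Big(\frac v{\sigma u}\Big)+\alpha v,\qquad\psi(t)=t\arctan t-\tfrac12\log(1+t^2).
\]
Then $\cA H=1/u$ and $\partial_vH=\sigma^{-1}\arctan(v/(\sigma u))+\alpha$. By~\eqref{eq:angles}, condition~\eqref{eq:H} holds. So~\eqref{eq:lower} holds with $\kappa=\pi/(4\sigma)$.

\emph{Upper bound on $L$.} Fix $\eta\in(0,1/2)$, and let
\[
\beta=1-\eta,\qquad g=-e^{-u}\cos(v/\sigma),\qquad G=g+\eta q.
\]
Since $\cA g=0$, the function $G$ is a profile, with $C_0$ independent of $\eta$. Fix $R_0\ge\max\{10,1/\eta\}$ large enough for Lemma~\ref{lem:escape}. Take
\[
\chi(t)=\min\{1,\ \eta\log(t/R_0),\ \eta\log(R/t)\}
\]
on $[R_0,R]$, and $\chi=0$ elsewhere. Then $\chi$ is $\eta$-Lipschitz as a function of $\log t$. Also $M=\log(R/R_0)-1/\eta$, provided that $\log(R/R_0)\ge2/\eta$.

Suppose that $x_i=0<x_j$. By~\eqref{eq:q},~\eqref{eq:diff} and the substitution $s=x_j/t$,
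\[
F(x-e_j)-F(x-e_i)=-\frac1\sigma\int_0^\infty\chi(x_j/s)e^{-s}\sin(\tau_is)\frac{ds}s+O(\eta).
\]
Replacing $\chi(x_j/s)$ by $\chi(x_j)\in[0,1]$ costs a further $O(\eta)$. Moreover,
\[
\int_0^\infty e^{-s}\sin(\tau s)\frac{ds}s=\arctan\tau.
\]
By~\eqref{eq:angles}, the function $\tilde F=F+\alpha v$ therefore satisfies
\[
\tilde F(x-e_j)-\tilde F(x-e_i)\ge-\kappa-C_4\eta.
\]
Customers are lost only at $x=0$. There $\nabla G(0)=(1,1)$, so $\tilde F(0)-\tilde F(-e_i)\ge M-C_5$. The constants $C_4$ and $C_5$ depend only on $a$.

Put $M'=(\kappa+C_4\eta)/(\beta\eps)$, and choose $R$ so that $M=M'+C_5$. For small $\eps$, the function $\tilde F/M'$ is then a $\beta$-corrector of the form required in Lemma~\ref{lem:escape}; condition (C3) is void.

If $n/R^2$ exceeds a sufficiently large constant, that lemma gives $\ell\ge\E Y\ge cn/R$. Otherwise $\ell\ge\sqrt n/2\ge cn/R$. In both cases $c$ depends only on $a$ and $\eta$. Hence
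\[
L\le\log R+\log(1/c)\le\frac{\kappa+C_4\eta}{(1-\eta)\eps}+C(a,\eta).
\]
Since $\eta$ is arbitrary and $L\le\frac12\log n+\log2$, this matches~\eqref{eq:lower}. \qed

\section{Proof of Proposition~\ref{pro:many}}

Let $K$ be the set of all pools. Constants in this proof are independent of $n$ and of the policy. Define $z\in(0,1)$ by $z^N=\gamma/((N-1)\eps)$. The claimed bound equals
\[
p^*=\frac{\eps(1-z^N)-(1-z)}z.
\]
Fix $0<p_1<p_2<p^*$, and write $\eta=\beta\eps$. As $\beta\uparrow1/\gamma$, we have $\eta/(1+\eta)\to\eps$. We can therefore fix $\beta<1/\gamma$ such that
\[
\eta(1-z^N)>(1+\eta)(zp_2+1-z).
\]
Consider the bounded function
\[
f(x)=\frac\eta{1-z^N}\sum_iz^{N(x_i+1)}-\frac{1+\eta}{1-z}\,z^{X+1}.
\]
If $x_i=0<x_j$, then $f(x-e_j)-f(x-e_i)=\eta z^{Nx_j}-\eta\ge-\eta$. Losses occur only at $x=0$, where $f(0)-f(-e_i)=1$. So $f$ is a $\beta$-corrector.

Since $\mu_i\le\lambda_i=n/N$ and $\sum_i\mu_i=n-Z$,
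\[
\cF f\ge\eta(1-z^N)\frac nN\sum_iz^{Nx_i}-(1+\eta)z^X\big(zZ+n(1-z)\big).
\]
By convexity, $N^{-1}\sum_iz^{Nx_i}\ge z^X$. On $\{Z\le p_2n\}$, inequality~\eqref{eq:drift} therefore gives
\[
\cL U\ge c(X+nz^X)\ge c'\log n.
\]

Let $\varphi(t)=-(\beta p_1n-t)_+^2/(2n)$. The jumps of $U$ are bounded, so $\cL\varphi(U)\ge\varphi'(U)\cL U-C$ and $|\cL U|\le Cn$. Also $0\le\varphi'(U)\le C$. For large $n$, the event $\{Z>p_2n,\ U<\beta p_1n\}$ forces $X\ge cn$. By the second-moment bound in Lemma~\ref{lem:basic}, this event has probability $O(1/n)$.

The equation $\E\cL\varphi(U)=0$ now gives $\E\varphi'(U)=O(1/\log n)$. Thus $\E U\ge\beta p_1n-o(n)$, and so $\ell\ge\E Y\ge p_1n-o(n)$. Let $p_1\uparrow p^*$. \qed

\section{Proofs of Proposition~\ref{pro:reserve} and Corollary~\ref{cor:even}}

\paragraph{Proposition~\ref{pro:reserve}}
The policy is $r$-closed, so the lower bound is~\eqref{eq:alln}. An overflow into pool $j$ requires $x_j\ge r+1$, so~\eqref{eq:square} gives $O\le2n/(2r+1)$.

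No customer is lost when $X>k_0:=(N-1)r$. By~\eqref{eq:cut},
\[
n\P(X=k_0+k)\le(n-k+1)\P(X=k_0+k-1),\qquad1\le k\le n-k_0.
\]
Conditionally on $X\ge k_0$, the variable $X-k_0$ is therefore dominated by the number of idle servers in an Erlang system with $n$ servers and offered load $n$. That number has mean $nB(n,n)$. Hence
\begin{equation}\label{eq:idle}
\E X\le(N-1)r+nB(n,n),
\end{equation}
and~\eqref{eq:loss} gives the upper bound. \qed

\paragraph{Corollary~\ref{cor:even}}
We use the standard asymptotic $nB(n,n)\sim\sqrt{2n/\pi}$, which gives $\ell_{is}\sim(\sqrt{a_1}+\sqrt{a_2})\sqrt{2n/\pi}$. If $\eps\ge4A/\log n$, then~\eqref{eq:alln} gives $\ell\ge n^{3/4}/2>\ell_{is}$ for large $n$.

In the other direction, combine~\eqref{eq:loss},~\eqref{eq:O} and~\eqref{eq:idle} with $r=0$. For $\gamma\ge1/2$ they give $(1-C\eps\log n)\ell\le nB(n,n)$. Since $\sqrt{a_1}+\sqrt{a_2}\ge\sqrt{1+2a}$, it follows that $\ell<\ell_{is}$ when $\eps\log n$ is small enough and $n$ is large. \qed

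\section{Proof of Theorem~\ref{thm:design}}

In an acyclic design every maximal path ends at a terminal pool, so the three classes partition the designs. The claim for class 1 is Proposition~\ref{pro:acyclic}.

In class 2, choose a pool from which no terminal pool can be reached, and let $K$ consist of this pool and all pools reachable from it. Every pool of $K$ has an outgoing link, and all such links end in $K$. Every greedy policy is therefore $0$-closed, and Theorem~\ref{thm:main} applies.

In class 3, let $K$ be the vertex set of a directed cycle. A greedy policy in which the types in $K$ first try the next pool on the cycle is $0$-closed, so it collapses.

Now consider instead a greedy policy in which each non-terminal type $i$ first tries the next pool $j$ on a shortest path to the set of terminal pools. At critical load,~\eqref{eq:pool} gives $O_j\le b_j$. Hence
\[
b_i\le O_j+\lambda_i\P(x_j=0)\le(1+1/a)b_j.
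\]
A terminal pool has $b_j\le\ell$. It follows that $O\le\sum_ib_i\le N(1+1/a)^{N-1}\ell$. By~\eqref{eq:loss} and Lemma~\ref{lem:basic}, $\ell\le\ell_{is}+\eps O/\gamma$. Thus $\ell\le2\ell_{is}$ whenever $(\eps/\gamma)N(1+1/a)^{N-1}\le1/2$. Since $N\le1/a$, this holds for all $\gamma\ge\gamma_0(a)$, with $\gamma_0(a)<1$. \qed

\end{document}
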